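# Privacy-preserving tracking, characterized exactly on the line and up to constant factors in higher dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract*—In O'Kane's panda tracking problem, a robot must keep the set of a target's possible locations no smaller than a privacy bound $r_p$ and no larger than a tracking bound $r_t$. The target moves up to $\delta/2$ per step. We study the worst-case model of Zhang and Shell, in which the robot places its sensor freely. Their characterization of the one-dimensional problem relies on the claim that it suffices to split intervals equally. We show that this claim is false, and we determine the winning initial intervals of every instance by a variant of the Euclidean algorithm. For integer parameters at most $N$, the algorithm decides in $O(\log\log N)$ arithmetic operations whether any initial interval is winning. For real parameters, the set of winning lengths can have infinitely many components. For the orthant sensor in dimension $n\ge2$, impossibility was known when $r_t<\delta/n$. We prove that the best tracking bound attainable from a suitable initial state is, up to universal constant factors,
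$$r_p+\delta+\left(\frac{n\,r_p^2\,(r_p+\delta)}{\ln(2+r_p/\delta)}\right)^{1/3}.$$

## I. INTRODUCTION

Whatever a robot learns may also be learned by someone who breaks into it. When that risk is serious, the robot should avoid acquiring sensitive information at all, while still acquiring enough to do its job.

O'Kane (2008) captured this tension in the *panda tracker problem*. A robot follows a panda on behalf of conservationists, and poachers can read everything that it senses. The set of locations consistent with the robot's observations must obey two bounds forever:

1) It must fit inside a ball of diameter $r_t$, so that the tracking is useful.
2) It must contain a ball of diameter $r_p$, so that the poachers cannot pinpoint the animal.

For which bounds can this be done? How does the answer depend on the robot's initial knowledge, and on the dimension of the world?

Zhang and Shell (2018) addressed these questions with a classification of one-dimensional problems and an impossibility theorem for higher dimensions. We improve both results within their model.

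On the line, their classification rests on a reduction to actions that cut the set of possible locations into equal parts. This reduction fails on a set of parameters with nonempty interior (Example 1). Theorem 1 gives an exact characterization for unrestricted actions. Theorem 2 shows that the underlying algorithm is very fast on integer inputs, although its depth is unbounded.

In dimension $n$, their argument rules out $r_t<\delta/n$ and makes no use of privacy. Theorem 3 rules out $r_t<\delta$, identifies a further obstruction caused by privacy, and gives a strategy that matches these limits up to a universal constant. The strategy requires the initial set of locations to fit in a ball of diameter $r_t/2$. For example, the best tracking bound has order $\delta$ when $r_p\le\delta/\sqrt n$, and order $n^{1/3}\delta$ when $r_p=\delta$.

## II. RELATED WORK

O'Kane (2008) introduced the problem and gave a strategy for a planar quadrant sensor. The closest work is that of Zhang and Shell (2016, 2018), and we know of no later improvement of their results. Their analysis of the plainly solvable and plainly unsolvable instances stands, and we reuse part of it in Lemma 2. Other set-based treatments of privacy include the discrete filters of O'Kane and Shell (2015) and the volumetric measure of Weng and Nekouei (2025).

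With equal splits only, the difficult one-dimensional instances reduce to iterating a map with two affine branches. Maps of this kind are studied by, among others, Laurent and Nogueira (2021). Unequal splits replace the map with an equation between sumsets. Our solution of that equation is in the spirit of the induction of Rauzy (1979).

The higher-dimensional proofs borrow three ideas. Comparing volume growth with the information in the observations is standard in control under data-rate constraints (Nair et al., 2007). Bounding a number of mistakes by a squared ratio of radius to margin comes from the relaxation and perceptron methods (Motzkin and Schoenberg, 1954; Novikoff, 1962). Kashin's (1977) theorem was used to obtain dimension-free quantization error by Lyubarskii and Vershynin (2010).

## III. THE ONE-DIMENSIONAL MODEL

*Target motion model:* The panda lives on $\mathbb R$ and moves at most $\delta/2$ per step, where $\delta>0$. The set of its possible locations after step $k$, called the *I-state*, is an interval $\eta_k$. Motion enlarges it to a *prior* interval of length $|\eta_k|+\delta$.

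*Sensor model:* At each step the robot places $c\ge1$ set-points wherever it likes. These cut the prior into at most $c+1$ parts, and the part containing the panda becomes $\eta_{k+1}$.

*Information stipulation:* Given $0<r_p\le r_t$, the robot must ensure $r_p\le|\eta_k|\le r_t$ for all $k\ge0$.

*Notation:* For $X\subseteq\mathbb R$, let $m*X=X+\dots+X$ be the set of sums of $m$ elements of $X$, with repetition allowed and $0*X=\{0\}$. We write $t\pm X=\{t\pm x:x\in X\}$.

## IV. WINNING SETS

**Definition 1.** The problem $(\eta_0,r_p,r_t,\delta,c)$ is *solvable* if some strategy maintains both bounds forever, however the panda moves. The *winning set* $W\subseteq[r_p,r_t]$ consists of the lengths $|\eta_0|$ for which the problem is solvable.

### A. Roadmap

We first express $W$ as a greatest fixed point and dispose of the instances that can be settled directly. Section V solves the remaining fixed-point equations by repeatedly replacing each with a smaller equation of the same form. Section VI treats higher dimensions and can be read independently.

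### B. Equal splits do not suffice

**Lemma 1.** *$W$ is the largest set $X\subseteq[r_p,r_t]$ such that*
$$\delta+X\subseteq\bigcup_{m=1}^{c+1}m*X.\tag{1}$$

*Proof:* The first action of a successful strategy cuts the prior into at most $c+1$ parts. The panda can be in any of them, so each has a winning length. Hence $W$ satisfies (1). Conversely, if $X$ satisfies (1), the robot can keep the length in $X$ forever. ∎

**Example 1.** Let $r_p\in[2.9,3]$, $r_t\in[5,5.1]$, $\delta=2$ and $c\ge1$. The identities
$$3+2=5,\qquad 4+2=3+3,\qquad 5+2=3+4$$
show that $\{3,4,5\}\subseteq W$.

Equal splits, however, fail from every initial length. A prior has length at most $7.1$, so it never admits three parts. Halving at every step drives the length to $2$. Thus the robot must at some step leave the prior whole, obtaining a length in $[4.9,5.1]$. The next prior must be halved. The one after that has length in $[5.45,5.55]$, which is too long to keep and too short to halve.

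This contradicts Lemma 1 and Theorem 1 of Zhang and Shell (2018). Equalizing a split keeps the next length within the bounds, but need not keep it in $W$. Their classification is affected as well. For instance, their Lemma 9 declares $(r_p,r_t,\delta,c)=(5,7,8,2)$ unsolvable, yet $\{5,6,7\}$ satisfies (1).

### C. Instances that can be settled directly

Throughout, let $a=\lceil\delta/r_t\rceil$. The next statement combines Lemmas 3–5 of Zhang and Shell (2018).

**Lemma 2.** *If $a>c$, then $W=\emptyset$. If $a\le c$, and either $\delta\ge ar_p$ or $ar_t\ge(a+1)r_p$, then $W=[r_p,r_t]$.*

*Proof:* If $W\ne\emptyset$, then (1) gives $\delta+\sup W\le(c+1)\sup W$. So $\delta\le cr_t$, that is, $a\le c$.

Now let $a\le c$ and $x\in[r_p,r_t]$. Then $ar_p\le x+\delta\le(a+1)r_t$. If $\delta\ge ar_p$, a split into $a+1$ equal parts respects both bounds. If $ar_t\ge(a+1)r_p$, a split into either $a$ or $a+1$ equal parts does. ∎

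## V. THE CRITICAL INSTANCES

### A. An equation between sumsets

**Definition 2.** An instance is *critical* if $a\le c$, $\delta<ar_p$ and $ar_t<(a+1)r_p$.

**Definition 3.** A *stage* is a tuple $S=(L,\alpha,\beta;q,d,s)$ of reals $L,\alpha,\beta$ and integers $q,s\ge1$, $d\ge0$. It is *active* if $L\ge0$, $\beta>0$ and $s\alpha<\min\{\beta,L\}$. For an active stage put $m_j=s+jd$. For $A\subseteq[0,\infty)$ and $Y\subseteq[0,L]$, define
$$\Gamma(A)=[0,L]\cap\bigcup_{j\ge0}(j\beta+m_j*A),\qquad \Lambda(Y)=[0,\infty)\cap\bigl(\alpha-q*(L-Y)\bigr).$$

Both maps preserve inclusion, and $\Lambda(Y)\subseteq[0,\alpha]$. By the Knaster–Tarski theorem, $\Gamma\Lambda$ has a greatest fixed point $Y(S)$, which contains every $Y$ with $Y\subseteq\Gamma\Lambda(Y)$. The maps $\Lambda$ and $\Gamma$ are inverse bijections between the fixed points of $\Gamma\Lambda$ and those of $\Lambda\Gamma$. Hence $\Lambda(Y(S))$ is the greatest fixed point of $\Lambda\Gamma$.

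**Lemma 3.** *Let $L\ge0$, $\beta>0$, $A\subseteq[0,\infty)$, and let $s,m\ge1$ be integers. The equation $X=[0,L]\cap s*\bigl(A\cup(\beta+m*X)\bigr)$ has the unique solution*
$$X=[0,L]\cap\bigcup_{j\ge0}Z_j,\qquad Z_j=j\beta+\bigl(s+j(sm-1)\bigr)*A.$$

*Proof:* Whether $x$ belongs to the right side of the equation depends only on $X\cap[0,x-\beta]$. Uniqueness follows by induction on $\lfloor x/\beta\rfloor$.

Substitute the proposed $X$. Consider a sum with $i$ terms from $\beta+m*X$, formed with elements of $Z_{j_1},\dots,Z_{j_{im}}$. It comprises $j=i+\sum_tj_t$ copies of $\beta$ and
$$s-i+ims+(sm-1)\sum_tj_t=s+j(sm-1)$$
elements of $A$, so it lies in $Z_j$.

Conversely, $Z_0=s*A$, and for $j\ge1$,
$$Z_j=(s-1)*A+\bigl(\beta+Z_{j-1}+(m-1)*Z_0\bigr).$$
All terms are nonnegative, so each is at most $L$ whenever their sum is. ∎

**Lemma 4.** *For a critical instance, the stage*
$$S_0=(r_t-r_p,\ \ ar_t-r_p-\delta,\ \ ar_p-\delta;\ \ a,\ a,\ 1)$$
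*is active, and $W=r_p+Y(S_0)$.*

*Proof:* Definition 2 gives $\beta>0$ and $\alpha<\beta$. The inequality $(a-1)r_t<\delta$ gives $\alpha<L$.

Since $r_t<2r_p$, every $x\in[r_p,r_t]$ satisfies $(a-1)r_t<x+\delta<(a+2)r_p$. So an admissible split has $a$ or $a+1$ parts. Write $x=r_p+y$, and write the lengths of the parts as $r_p+y_i$. A split into $a$ parts means $y=\alpha-\sum_i(L-y_i)$. A split into $a+1$ parts means $y=\beta+\sum_iy_i$. By Lemma 1, $W-r_p$ is therefore the greatest solution of
$$Y=[0,L]\cap\bigl(\Lambda(Y)\cup(\beta+(a+1)*Y)\bigr).$$
By Lemma 3 with $s=1$, $m=a+1$ and $A=\Lambda(Y)$, this equation is equivalent to $Y=\Gamma\Lambda(Y)$. ∎

### B. A Euclidean algorithm

One *round*, applied to an active stage $S$, proceeds as follows.

1) Divide with remainder: $K=\lfloor L/\beta\rfloor$ and $\alpha'=L-K\beta$.
2) If $\alpha'>m_K\alpha$, **reject**.
3) Otherwise form
$$S'=(L',\alpha',\beta';q',d',s')=(\alpha,\ \ \alpha',\ \ \alpha'+\beta-m_{K-1}\alpha;\ \ m_K,\ \ qm_{K-1}-1,\ \ q).\tag{2}$$
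4) If $s'\alpha'\ge\min\{\beta',L'\}$, **accept**. Otherwise $S'$ is active, and we **continue** with it.

The round rejects if $\alpha<0$. It also rejects if $K=0$, since then $\alpha'=L>s\alpha$. So in step 3 we have $K\ge1$ and $0\le\alpha<\beta$. We write $\Gamma',\Lambda'$ for the maps of $S'$.

**Lemma 5.** *Let $S$ be active.*

(i) *If the round rejects, then $Y(S)=\emptyset$.*

(ii) *If it accepts, then $Y(S)=\Gamma([0,\alpha])$.*

(iii) *If it continues, put $\Phi(A,X)=[0,\alpha]\cap q*\bigl(A\cup(\beta'+m_{K-1}*X)\bigr)$. Then for all $X\subseteq[0,\alpha]$ and $A\subseteq[0,\infty)$,*
$$\alpha-\Lambda\Gamma(\alpha-X)=\Phi(\Lambda'(X),X),\tag{3}$$
$$X=\Phi(A,X)\iff X=\Gamma'(A).\tag{4}$$
*Consequently,*
$$\Lambda(Y(S))=\alpha-Y(S'),\qquad Y(S)=\Gamma(\alpha-Y(S')).\tag{5}$$

*Proof:* (i) Suppose $Y=Y(S)$ is nonempty. Then so is $A=\Lambda(Y)$. With $v=L-\sup Y\ge0$, we have $\sup A\le\alpha-qv$ and $\sup Y\le K\beta+m_K\sup A$. Hence
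$$v\ge\alpha'-m_K\alpha+m_Kqv>v,$$
a contradiction.

(ii) Let $E=\Gamma([0,\alpha])$, which contains $Y(S)$. The term $j=K$ shows that $L-E\supseteq[0,\alpha']$, because $\alpha'\le m_K\alpha$. The term $j=K-1$ shows that $L-E\supseteq[\max\{\beta',0\},\alpha'+\beta]$. Thus $q*(L-E)$ contains both $[0,q\alpha']$ and the latter interval. These two intervals cover $[0,\alpha]$, since $q\alpha'\ge\min\{\beta',\alpha\}$ and $\beta>\alpha$. So $\Lambda(E)=[0,\alpha]$, and $E$ is a fixed point.

(iii) The left side of (3) equals $[0,\alpha]\cap q*(L-\Gamma(\alpha-X))$. Only the elements of $L-\Gamma(\alpha-X)$ in $[0,\alpha]$ matter, and we sort these by the index $j$. Since $S'$ is active, $\beta'>\alpha'$, which means $\beta>m_{K-1}\alpha$.

- For $j\le K-2$, every element is at least $2\beta-m_{K-1}\alpha>\alpha$, so none matters.
- For $j=K-1$, we get $\alpha'+\beta-m_{K-1}*(\alpha-X)=\beta'+m_{K-1}*X$.
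- For $j=K$, we get $[0,\infty)\cap(\alpha'-m_K*(\alpha-X))=\Lambda'(X)$.

This proves (3), and (4) is Lemma 3. Together they show that $\alpha-X$ is fixed by $\Lambda\Gamma$ exactly when $X$ is fixed by $\Gamma'\Lambda'$. Taking greatest fixed points gives (5). ∎

### C. The characterization

Run the algorithm from $S_0$, and use the subscript $k$ for objects belonging to stage $S_k$. Whenever $S_T$ has been formed, define
$$D_T^T=[0,L_T],\qquad D_k^T=\Gamma_k(\alpha_k-D_{k+1}^T)\quad(k=T-1,\dots,0).\tag{6}$$

**Theorem 1.** *(Exact characterization) Non-critical instances are settled by Lemma 2. For a critical instance:*

1) *If the algorithm rejects, then $W=\emptyset$.*
2) *If it accepts on forming $S_T$, then $W=r_p+D_0^T$. This is a finite union of closed intervals, some of which may be points.*
3) *If it never halts, then $W=r_p+\bigcap_TD_0^T$.*

*In the last two cases $W$ contains $r_p$ and $r_t$. In particular, some initial interval is winning if and only if the algorithm does not reject.*

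*Proof:* The first two cases follow from Lemmas 4 and 5, since $\Gamma(\emptyset)=\emptyset$. Each $D_k^T$ is a finite union of closed intervals. It is nonempty by downward induction on $k$, because the term $j=0$ in (6) lies in $[0,s_k\alpha_k]\subseteq[0,L_k]$.

Suppose the algorithm never halts. The sets $D_k^T$ decrease as $T$ grows, so $D=\bigcap_TD_0^T$ is compact and nonempty. By (5), $Y(S_0)\subseteq D$. For the reverse inclusion we claim that
$$\alpha_k-\Lambda_k(D_k^T)\supseteq D_{k+1}^{T+1}\qquad(0\le k\le T).$$
For $k=T$ both sides equal $[0,\alpha_T]$. For $k<T$, apply (3), the claim for $k+1$, and (4), in that order:
$$\alpha_k-\Lambda_k(D_k^T)=\Phi_k\bigl(\Lambda_{k+1}(D_{k+1}^T),D_{k+1}^T\bigr)\supseteq\Phi_k\bigl(\alpha_{k+1}-D_{k+2}^{T+1},D_{k+1}^{T+1}\bigr)=D_{k+1}^{T+1}.$$

The case $k=0$ gives $D\subseteq D_0^{T+1}\subseteq\Gamma_0\Lambda_0(D_0^T)$ for every $T$. Membership in the last set is witnessed by a bounded number of elements of $D_0^T$ satisfying closed conditions. Passing to a convergent subsequence of witnesses gives $D\subseteq\Gamma_0\Lambda_0(D)$. Hence $D\subseteq Y(S_0)$.

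Finally, let $W$ be compact and nonempty. The set $W+[0,r_t-\max W]$ satisfies (1), since any extra length can be given to one part of a split. Thus $r_t\in W$. Shortening one part shows likewise that $r_p\in W$. ∎

The theorem also identifies all successful strategies: they are those that always cut the prior into parts with lengths in $W$.

**Example 2.** For $(r_p,r_t,\delta,c)=(14,20,23,2)$, the active stages are $(6,3,5;2,2,1)$, $(3,1,3;3,1,2)$ and $(1,0,1;3,5,3)$. The third round accepts with $L_3=0$. Recursion (6) yields $\{0\}$, $\{0,1\}$, $\{0,1,2,3\}$ and $\{0,1,2,3,5,6\}$. Hence $W=\{14,15,16,17,19,20\}$.

### D. The depth of the characterization

**Theorem 2.** *(Depth)*

(i) *For critical instances with integer $r_p,r_t,\delta\le N$, the algorithm halts within $O(\log\log N)$ rounds. Some instances take this many rounds, up to a constant factor.*

(ii) *For each $a\ge1$, every infinite sequence of positive integers is the sequence of quotients $K_0,K_1,\dots$ of some critical instance. Whenever the algorithm does not halt, $W$ has infinitely many connected components.*

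*Proof:* *The upper bound.* By (2), $q'\ge s+d$, $d'\ge qs-1$ and $s'=q$. Hence $q_0,\dots,q_5$ are at least $1,2,1,3,2,5$, and
$$q_{k+3}\ge1+d_{k+2}\ge q_{k+1}q_k.$$
It follows that $s_{k+1}=q_k\ge2^{2^i}$ for $k\ge3i+3$. For integer inputs every $\alpha_k$ is an integer, and an active stage has $s_k\alpha_k<L_k\le N$. Once $s_k\ge N$ this forces $\alpha_k\le0$, and that round rejects or accepts.

*Constructing instances.* Any triple with $0\le\alpha<\beta\le L$ is the initial triple of a critical instance, namely
$$r_p=aL+\beta-\alpha,\qquad r_t=r_p+L,\qquad\delta=ar_p-\beta,\qquad c=a.$$
The quotients and $a$ determine all the integers $q_k,d_k,s_k$. Given these, a round is undone by the invertible linear map
$$\alpha=L',\qquad\beta=\beta'-\alpha'+m_{K-1}L',\qquad L=\alpha'+K\beta.\tag{7}$$
This sends the cone $P_{k+1}$ into $P_k$, where $P_k=\{0\le s_k\alpha\le\beta\le L\}$. An active triple in $P_{k+1}$ is sent to an active triple whose round continues with quotient $K$, because $\alpha'<L'=\alpha$ and $m_{K-1}\alpha<\beta$.

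For the lower bound in (i), take $a=1$ and all quotients equal to $1$. Apply (7) starting from $(L_T,\alpha_T,\beta_T)=(1,0,1)$. Then $L_k\le(s_k+1)L_{k+1}$, and $1+\max\{q,d,s\}$ at most squares in each round. So $L_0\le2^{2^T}$, and $r_p,r_t,\delta$ are integers at most $3L_0$.

For (ii), the images of the cones $P_T$ in $P_0$ are nested and closed. By compactness of the slice $L=1$, they share a nonzero point. Its successive triples lie in $P_k\setminus\{0\}$, so $\alpha_k=L_{k+1}>0$ for all $k$. For large $k$ we have $s_k\ge2$, and hence $\beta_k>\alpha_k$. By (7),
$$\beta_k-\alpha_k\ge\beta_k-s_k\alpha_k\ge\beta_{k+1}-\alpha_{k+1}.$$
Downward induction now shows that every stage is active.

*Components.* Suppose the algorithm does not halt. Then every $Y(S_k)$ is nonempty, by Theorem 1 and (5). In $Y(S_k)=\Gamma_k(\alpha_k-Y(S_{k+1}))$, the terms with $j<K_k$ form a nonempty set lying a positive distance to the left of $K_k\beta_k$. By (5) for $S_{k+1}$, the term $j=K_k$ is
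$$K_k\beta_k+\bigl(\alpha_{k+1}-\Lambda_{k+1}(Y(S_{k+1}))\bigr)=K_k\beta_k+Y(S_{k+2}).$$
Each even $k$ therefore contributes a new gap to $W$. ∎

## VI. TRACKING IN HIGHER DIMENSIONS

Now let the panda move in $\mathbb R^n$, $n\ge2$, by Euclidean distance at most $\delta/2$ per step. At each step the robot freely chooses $n$ mutually orthogonal hyperplanes and learns which orthant contains the panda. Each hyperplane is counted with one of its two sides. The robot can in effect use fewer hyperplanes, or none, by placing the others outside the prior.

A problem is *solvable* if some strategy ensures that every I-state $\theta_k$, $k\ge0$, contains a ball of diameter $r_p$ and lies in a ball of diameter $r_t$. Put
$$\rho=r_p/2,\qquad R=r_t/2,\qquad w=\delta/2,\qquad\sigma=\rho+w.$$
We write $\mathbb B(z,r)$ for a closed ball, and $C$ for universal constants that may change from line to line.

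Two published results are used.

*Moment comparison* (a standard consequence of the lemma of Borell, 1974). If $X$ is uniform on a convex body and $f$ is an affine function, then $\mathbb Ef(X)^4\le C(\mathbb Ef(X)^2)^2$.

*Kashin's theorem* (Kashin, 1977; see Ball, 1997, Lecture 4). There is a universal $\kappa\in(0,1]$ with the following property. Every $m$-dimensional Euclidean space has two orthonormal bases such that each vector $x$ has coordinate $\ell_1$-norm at least $\kappa\sqrt m\,|x|$ in at least one of them.

### A. Privacy limits what the robot can learn

Fix a strategy that solves the problem, and an integer $T\ge1$. An *experiment* starts at a reachable I-state $\theta_k$, with a convex subset $Q\subseteq\theta_k$ of positive volume. Choose the origin so that $\theta_k\subseteq\mathbb B(0,R)$. Draw $X$ uniformly from $Q$, and let the panda visit
$$X_t=(1+tw/R)X,\qquad t=1,\dots,T.$$
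This motion is legal because $|X|\le R$. Let $O_1,\dots,O_T$ be the reported orthants. Entropy is measured in nats.

**Lemma 6.** *If $(O_1,\dots,O_T)$ has entropy at most $E$ in every experiment, then $n\ln(1+Tw/R)\le E$. In particular, $w\le R$.*

*Proof:* Some sequence of observations has probability at least $e^{-E}$. The values of $X_T$ that go with it form a convex subset of the resulting I-state, of volume at least $(1+Tw/R)^ne^{-E}\operatorname{vol}Q$. Start from a ball in $\theta_0$ and repeat. Volumes stay bounded, so the factor is at most $1$. For the last claim, take $T=1$ and $E=n\ln2$. ∎

**Lemma 7.** *For $T=1+\lfloor\rho/(2w)\rfloor$, every experiment has entropy at most $C(R/\rho)^2\ln(eT)$.*

*Proof:* Put $G=(R/\rho)^2$, and note that $Tw\le\rho/2+w\le3R/2$. Let $O_t^-$ be the set of points of $O_t$ at distance at least $\rho/2$ from all $n$ hyperplanes of step $t$. Put $y_0=0$, and let $y_t$ be the point of $O_t^-$ nearest to $y_{t-1}$.

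Consider any sequence of observations of positive probability. The final I-state contains a ball of radius $\rho$ whose center $z$ has $|z|\le3R$. Every point of that ball is within $(T-1)w\le\rho/2$ of each $O_t$. Hence $z\in O_t^-$ for all $t$. Projection onto a convex set satisfies
$$|y_t-z|^2+|y_t-y_{t-1}|^2\le|y_{t-1}-z|^2.$$
Therefore $\sum_t|y_t-y_{t-1}|^2\le9R^2$ and $|y_t|\le6R$.

Call the $i$th hyperplane of step $t$ *near* if it passes within $\rho/4$ of $y_{t-1}$. Call it a *mistake* if $X_t$ and $y_{t-1}$ are on different sides of it. In either case, $y_t-y_{t-1}$ has a component of size at least $\rho/4$ along its normal. The normals of one step are orthogonal, so at most $144G$ pairs $(t,i)$ are near or mistakes.

Let $p_{t,i}$ be the probability of a mistake at $(t,i)$, conditional on $O_1,\dots,O_{t-1}$. We have just shown that $\mathbb E\sum p_{t,i}\le144G$.

Under this conditioning, $X_t$ is uniform on a convex set. For a hyperplane that is not near, with unit normal $u_i$, Markov's inequality and moment comparison give
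$$\sqrt{p_{t,i}}\le C\rho^{-2}\,\mathbb E\bigl[\langle u_i,X_t-y_{t-1}\rangle^2\bigm|O_1,\dots,O_{t-1}\bigr].$$
Sum over $i$ and $t$, using $|X_t-y_{t-1}|\le9R$, and add at most $144G$ for the near pairs. This gives $\sum\sqrt{p_{t,i}}\le CGT$.

The entropy of a bit that equals $1$ with probability $p$ is at most
$$p\ln\frac ep=p\ln(eT^2)+2p\ln\frac1{T\sqrt p}\le p\ln(eT^2)+\frac{2\sqrt p}{T}.$$
Given the past, the mistakes of step $t$ determine $O_t$. The chain rule and subadditivity thus bound the total entropy by $144G\ln(eT^2)+CG$. ∎

### B. A matching strategy

The strategy divides the coordinates into small blocks and tests a list of directions in each. The lists are chosen so that every outcome has an explanation with a wide margin.

**Lemma 8.** *A Euclidean space of dimension $m\ge1$ contains unit vectors $u_1,\dots,u_J$, with $J\le3^{m-1}$, and vectors $z_0,\dots,z_J$ of norm at most $8$, such that*
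$$\langle u_j,z_j\rangle\ge1,\qquad\langle u_i,z_j\rangle\le-1\ \ (i\ne j),\qquad\max_j|\langle u_j,x\rangle|\ge|x|/3\ \text{ for all }x.$$

*Proof:* For $m=1$, let $u_1=z_1=-z_0$ be a unit vector. Otherwise fix a unit vector $f$. Let $v_1,\dots,v_J$ be a maximal set of unit vectors in $f^\perp$ with pairwise distances at least $1$. Comparing volumes gives $J\le3^{m-1}$. We have $\langle v_i,v_j\rangle\le1/2$ for $i\ne j$, and every unit vector of $f^\perp$ has inner product at least $1/2$ with some $v_j$. Put
$$u_j=(f+v_j)/\sqrt2,\qquad z_j=\sqrt2\,(4v_j-3f),\qquad z_0=-\sqrt2f.$$
The first two inequalities are immediate. For the third, replace $x$ by $-x$ if necessary, so that $x=tf+x'$ with $t\ge0$ and $x'\perp f$. Then some $\langle u_j,x\rangle$ is at least $(t+|x'|/2)/\sqrt2\ge|x|/3$. ∎

Fix the constants $\gamma=\kappa^2/16$, $\varepsilon=\kappa/240$ and $\mu=\varepsilon\sqrt\gamma$. Set
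$$\lambda=\min\{n-1,\ 1+\lfloor\log_3(\sigma/w)\rfloor\},\qquad B=\lceil(n-1)/\lambda\rceil,$$
$$H=\min\{B,\ \lceil(B\sigma/\rho)^{2/3}\rceil\},\qquad M=\varepsilon/\sqrt B.$$
To *wait $t$* means to use no hyperplane for $\lceil t/w\rceil$ steps. The robot repeats the following *phase* forever.

1) *Set-up.* Let $r$ be the radius of the smallest closed ball containing the I-state. The boundary of this ball meets the closure of the I-state. Take such a point as the origin, so that the ball is $\mathbb B(r\mathbf e,r)$ for a unit vector $\mathbf e$. Choose two Kashin bases of $\mathbf e^\perp$. Partition each into $B$ nonempty *blocks* of at most $\lambda$ vectors, and group its blocks into $\lceil B/H\rceil$ *batches* of at most $H$ blocks. Equip the span of each block with the vectors of Lemma 8.

2) *Four passes.* Make two passes for each basis, the second with all the vectors of Lemma 8 negated. A pass begins by waiting $32\rho\sqrt H$. Then, for each batch in turn, the robot waits $2\rho$ and *scans* the batch as described below.

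3) *Final cut.* Record the midpoint of the range of $\langle\mathbf e,\cdot\rangle$ on the current I-state. Wait $2\rho$, and then use the single hyperplane orthogonal to $\mathbf e$ at that midpoint.

A scan takes $3^{\lambda-1}$ steps. At its $j$th step, a block $b$ of the batch is *live* if it has had no hit in this scan and its list has a $j$th unit vector, denoted here by $u_b$. If $h\ge1$ blocks are live, the robot uses the hyperplanes through the origin with normals
$$\nu_b=u_b-M\mathbf e-\xi\sum_{b'\text{ live}}u_{b'},\qquad\xi=\frac{1-\sqrt{1-hM^2}}{h}.$$
Block $b$ has a *hit* if the panda is reported on the positive side of its hyperplane. If no block is live, the robot uses no hyperplane.

The $\nu_b$ are orthonormal because $M^2-2\xi+h\xi^2=0$, so this action is legal. Since $\xi\le M^2$,
$$|\nu_b-(u_b-M\mathbf e)|\le M^2\sqrt B=\varepsilon M.\tag{8}$$

Let $\tau$ be $w$ times the number of steps in a phase. Using $3^{\lambda-1}w\le\sigma$ and the choice of $H$,
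$$\tau\le C\bigl(\rho\sqrt H+\lceil B/H\rceil\sigma\bigr)\le C\bigl(\sigma+(B\sigma\rho^2)^{1/3}\bigr).\tag{9}$$

**Lemma 9.** *If $\theta_0$ contains a ball of radius $\rho$, then so does every later I-state.*

*Proof:* Waiting only enlarges the I-state. For the final cut, the I-state at the time of recording has points of its closure on both closed sides of the hyperplane. It grows by at least $2\rho+w$ before it is cut, so each side then contains a ball of radius $\rho$.

Now consider a step of a scan. For each block $b$ of the batch, let $z^b$ be its vector $z_j$ if it has had a hit at step $j$ of this scan, and its vector $z_0$ otherwise. Put $z=2\rho\sum_bz^b$, so that $|z|\le16\rho\sqrt H$ and $z\perp\mathbf e$. By (8), each normal used so far in this scan satisfies
$$|\langle\nu_b,z\rangle-2\rho\langle u_b,z^b\rangle|\le\varepsilon M|z|\le16\varepsilon^2\rho<\rho.$$
By Lemma 8, $\mathbb B(z,\rho)$ therefore lies strictly on the reported side of all these hyperplanes.

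Given $y\in\mathbb B(z,\rho)$, consider the following trajectory. It stays at the origin from the start of the phase until the current pass begins. It moves to $z$ during the opening wait of that pass, and to $y$ during the wait before the current scan. It rests at all other times. Steps of length at most $w/2$ suffice.

During earlier passes this trajectory lies on every hyperplane used. The same holds during earlier batches of the current pass, whose normals are orthogonal to $z$. Perturb every position but the last by at most $w/4$, so that the first lies in the I-state and the others lie strictly on the reported sides. The result is a legal trajectory that is consistent with all observations and ends at $y$. Thus the I-state contains $\mathbb B(z,\rho)$. ∎

**Lemma 10.** *If $\tau\le\varepsilon^2r$, then the I-state at the end of the phase lies in a ball of radius*
$$\max\Bigl\{r\sqrt{1-\mu^2/16}+\tau,\ \ \tfrac34r+2\tau\Bigr\}.$$

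*Proof:* Fix the observations of the phase, and take any trajectory consistent with them. Write its starting point as $x=g\mathbf e+x_\perp$, where $0\le g\le2r$ and $x_\perp\perp\mathbf e$.

For either basis, let $x_b$ be the component of $x$ in block $b$. Let $\ell_b$ be the length of the projection of the trajectory onto that block. The triangle inequality gives $(\sum_b\ell_b^2)^{1/2}\le\tau$. Every position $\tilde x$ on the trajectory has $|\tilde x|\le3r$, so by (8),
$$\bigl|\langle\nu_b,\tilde x\rangle-(\langle u_b,x\rangle-Mg)\bigr|\le E_b:=\ell_b+M\tau+3\varepsilon Mr,\qquad\Bigl(\sum_bE_b^2\Bigr)^{1/2}\le5\varepsilon^2r.\tag{10}$$

*Case 1: some pass has $h\ge\gamma B$ hits.* Let $v=h^{-1/2}\sum u_b$, summed over those hits. This is a unit vector determined by the observations. By (10) and Cauchy–Schwarz,
$$\langle v,x\rangle\ge M\sqrt h\,g-5\varepsilon^2r\ge\mu g-\mu r/2.$$
Equivalently, $\langle v-\mu\mathbf e,\,x-r\mathbf e\rangle\ge\mu r/2$. Since $|v-\mu\mathbf e|\le2$, the point $x$ lies in a fixed cap of $\mathbb B(r\mathbf e,r)$, cut off at distance at least $\mu r/4$ from the center. That cap fits in a ball of radius $r\sqrt{1-\mu^2/16}$, and the panda moves at most $\tau$ from $x$.

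*Case 2: every pass has fewer than $\gamma B$ hits.* Use the basis that Kashin's theorem provides for $x_\perp$. Fewer than $2\gamma B$ of its blocks had a hit. In every other block the whole list was tested with both signs, so (10) and Lemma 8 give $|x_b|\le3(Mg+E_b)$. Using Cauchy–Schwarz and $\lambda B\le2(n-1)$,
$$\begin{aligned}\kappa\sqrt{n-1}\,|x_\perp|\le\sqrt\lambda\sum_b|x_b|&\le\sqrt{\lambda B}\,\bigl(\sqrt{2\gamma}\,|x_\perp|+6\varepsilon r+15\varepsilon^2r\bigr)\\&\le\sqrt{n-1}\,\bigl(\tfrac\kappa2|x_\perp|+30\varepsilon r\bigr).\end{aligned}$$
Hence $|x_\perp|\le r/4$. The panda therefore ends within $r/4+\tau$ of the line spanned by $\mathbf e$.

The range recorded for the final cut has length at most $2r+2\tau$. So the panda's final coordinate along $\mathbf e$ lies in a known interval of length at most $r+2\tau$. These two bounds confine it to a ball of radius $3r/4+2\tau$. ∎

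### C. The optimal tracking bound

**Theorem 3.** *(Characterization up to constants) There are universal constants $C_1,C_2>0$ such that the following holds for all $n\ge2$ and $r_p,\delta>0$. Let*
$$F=r_p+\delta+\left(\frac{n\,r_p^2\,(r_p+\delta)}{\ln(2+r_p/\delta)}\right)^{1/3}.$$

1) *If $r_t<\delta$ or $r_t<C_1F$, the problem is unsolvable from every initial I-state.*
2) *If $r_t\ge C_2F$, the problem is solvable from every initial I-state that contains a ball of diameter $r_p$ and lies in a ball of diameter $r_t/2$.*

*Proof:* Suppose the problem is solvable. Then $R\ge\rho$, and $R\ge w$ by Lemma 6. The value of $T$ in Lemma 7 satisfies $\sigma/3\le Tw\le3R/2$ and $\ln(eT)\le C\ln(2+\rho/w)$. Since $\ln(1+t)\ge t/2$ on $[0,3/2]$, Lemmas 6 and 7 give
$$\frac{n\sigma}{6R}\le C\,\frac{R^2}{\rho^2}\ln(2+\rho/w).$$
Thus each of the three terms of $F$ is at most $CR$. This proves the first claim.

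For the second, use the strategy above. Lemma 9 gives privacy. By Lemma 10, there is a universal $C_*$ such that a phase starting with $r\ge C_*\tau$ ends with radius at most $r$. Within any phase the radius grows by at most $\tau$. The initial radius is at most $R/2$, so the radius never exceeds
$$\max\{R/2,\ (C_*+1)\tau\}+\tau.$$
Finally, $B\le1+Cn/\ln(2+\rho/w)$, so (9) gives $\tau\le CF$. The displayed radius is therefore at most $R$ when $C_2$ is large enough. ∎

## VII. CONCLUSION AND OPEN PROBLEMS

On the line, the robot sometimes has to split its uncertainty unequally in order to avoid lengths from which it cannot continue. With such splits taken into account, a Euclidean algorithm describes every winning set. In higher dimensions, privacy restricts how much the orthant sensor may reveal. That restriction, together with the panda's speed, determines the best tracking bound up to a constant factor.

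Several questions remain. Our operation count covers deciding whether $W$ is empty and producing recursion (6). We have not shown that membership of a given length in $W$ can be tested in time polynomial in the bit length of the input. The constants in Theorem 3 are not optimized, so the exact threshold in the plane is still unknown. It would also be useful to learn how these results change when the robot's own speed is limited.
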